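# THE MINIMAX COST OF SUBSAMPLING MCMC WITH BLACK-BOX NUMERICAL LIKELIHOODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many models each of the $n$ log-likelihood contributions comes from a numerical solver whose cost grows as its tolerance shrinks. Quiroz, Villani and Kohn (2015) run a crude solver on all observations and an accurate one on a subsample. We determine how far this idea can be taken. The solvers are black boxes with guaranteed tolerances and known costs, which may vary with the observation and the parameter. No smoothness in the parameter is assumed. For posteriors within a factor of two of a known non-atomic distribution, we give a formula for the minimax error in estimating expectations of bounded functions. It holds up to absolute constants for every $n$ and every budget, and the lower bound covers all adaptive randomized algorithms. An exact pseudo-marginal sampler matches the resulting cost per effective draw whenever that cost is finite. If tolerance $\varepsilon$ costs $\varepsilon^{-\gamma}$ with $0<\gamma<2$, the optimal cost has order $n^{1+\gamma/2}$, polynomially below that of the two-tolerance scheme. For a common slowly varying cost $C$ we also find the constant: estimating the log-likelihood with mean squared error one costs $(1+o(1))\,nC(n^{-1/2})$ in the worst case.

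**Keywords:** Bayesian inference, Pseudo-marginal MCMC, Probability proportional-to-size sampling, Numerical error, Minimax lower bounds.

## 1. Introduction

Markov chain Monte Carlo (MCMC) is expensive when every observation requires a quadrature, the solution of a differential equation, or an optimization. The expense grows with the sample size in two ways. There are more terms, and each must be more accurate, since tolerance $1/n$ is needed to guarantee an error of at most one in a sum of $n$ terms.

Quiroz et al. (2015) compute crude values of all terms and use them as weights in probability proportional-to-size (PPS) sampling. Only the sampled terms are recomputed, at a reference tolerance that is treated as exact. The subsample size $m$ is adapted to keep the variance of the log-likelihood estimator near one, and the perturbation of the posterior is bounded by $O(m^{-1/2})$. The authors predict large gains for solvers whose cost rises quickly with accuracy, and they call for better designs and estimators. The later version of their work (Quiroz et al., 2019) turns to control variates.

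We find the best achievable performance when the solvers have guaranteed tolerances and are used as black boxes. Theorem 1 gives the minimax error, up to absolute constants, for arbitrary cost functions. It assumes a good proposal distribution and no smoothness in the parameter. One formula settles which observations to refine, to what tolerances, and at which parameter values. Theorem 2 treats identical solvers whose cost does not grow too fast. It shows that tolerance about $n^{-1/2}$ is necessary and sufficient for nearly all terms, so subsampling halves the number of digits required.

The ingredients of our sampler are known. They are the pseudo-marginal method (Andrieu and Roberts, 2009), the Poisson estimator (see Beskos et al., 2006) and randomized telescoping (Rhee and Glynn, 2015). Monotone approximations make such estimators nonnegative (Jacob and Thiery, 2015). Georgoulas et al. (2017) and Biron-Lattes et al. (2021) use this fact for Markov jump processes, while Cai and Adams (2022) allow signed estimates. Giles and Haji-Ali (2019) combine multilevel estimation with subsampling of a large sum, and Prangle (2016) optimizes importance sampling for unequal costs.

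The main contribution is the matching lower bound. The bounds of Johndrow et al. (2020) and Zhang et al. (2020) concern classes of Markov chains and count exact evaluations. Those of Chen et al. (2026) concern unbiased stochastic oracles. In survey sampling, Godambe and Joshi (1965) and Aronow and Lopatto (2026) treat unbiased estimation of a total from exact responses under nonadaptive designs. Creutzig et al. (2009) and Paing and Jacot (2026) charge for accuracy, in quadrature of Lipschitz functionals and in convex optimization respectively. We know of no earlier lower bound for posterior computation in which both the subsample and the tolerances are chosen. Ours allows bias, adaptation and unlimited memory.

Section 2 states the theorems, Section 3 constructs the estimator, and Section 4 evaluates the bounds for particular solvers. Section 5 concludes. The proofs follow the references.

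## 2. MCMC with numerically evaluated likelihoods

### 2.1. Theory

Let $\theta$ range over a Borel subset $\Theta$ of a Euclidean space. Write $p$ for the prior and

$$l(\theta)=\sum_{k=1}^n l_k(\theta),\qquad \pi(d\theta)\propto e^{l(\theta)}p(d\theta).$$

All functions below are measurable.

**Assumption 1.**

i. *A solver call $(k,\theta,\varepsilon)$, with $\varepsilon>0$, returns a number $l_k(\theta;\varepsilon)$ such that $|l_k(\theta;\varepsilon)-l_k(\theta)|\le\varepsilon$.*

ii. *The call has a known cost $C_k(\varepsilon,\theta)\in(0,\infty)$, nonincreasing in $\varepsilon$.*

iii. *A known non-atomic probability measure $q$, equivalent to $p$, satisfies $1/2\le d\pi/dq\le2$.*

**Remark.** Part (iii) removes the difficulty of locating the posterior, which strengthens the lower bound. The upper bounds need only that $d\pi/dq$ is bounded, and their constants depend on that bound.

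Fix $p$, $q$ and the costs. A *problem* is a choice of the terms $l_k$ and the solver outputs that satisfies Assumption 1. An *algorithm* makes finitely many solver calls, chosen sequentially and possibly at random, and returns an estimate. All other computation is free. It has *budget* $B$ if its expected cost is at most $B$ on every problem. Let $e(B,h)$ be the infimum, over algorithms with budget $B$, of the worst-case root mean squared error in estimating $\pi(h)=\int h\,d\pi$.

Define

$$\Lambda(\theta)=\inf_{\varepsilon_1,\dots,\varepsilon_n>0}\left\{\sum_{k=1}^nC_k(\varepsilon_k,\theta)+\left(\sum_{k=1}^n\int_0^{\varepsilon_k}\sqrt{C_k(u,\theta)}\,du\right)^2\right\}.\tag{2.1}$$

The first term pays for a crude pass over all the data. The second pays for removing the remaining error by subsampling. Let $\Lambda_B$ be (2.1) with $C_k$ replaced by $\min(C_k,B)$, and put

$$r_B(\theta)=\min\left\{1,\sqrt{\Lambda_B(\theta)/B}\right\},\qquad J=\int\sqrt{\Lambda}\,dq .$$

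Call $h$ *balanced* if it takes the values $\pm1$ and $q(h)=0$.

**Theorem 1.** *Under Assumption 1 there are absolute constants $K_1,K_2>0$ such that the following hold for every $n$, every $B>0$ and every $h$ with $|h|\le1$.*

i. $\displaystyle e(B,h)\ge K_1\int|h-q(h)|\,r_B\,dq.$

ii. $\displaystyle e(B,h)\le K_2\int r_B\,dq.$

iii. *If $h$ is balanced, then $\liminf_{B\to\infty}B\,e(B,h)^2\ge K_1^2J^2$, also when $J=\infty$.*

iv. *If $J<\infty$, there is a pseudo-marginal independence sampler whose invariant $\theta$-marginal is exactly $\pi$. Its expected cost per iteration, multiplied by the asymptotic variance of its average of $h$, is at most $K_2J^2$.*

Parts (i) and (ii) agree up to a constant for every balanced $h$. Parts (iii) and (iv) identify $J^2$ as the optimal cost per effective draw.

### 2.2. The trade-off between precision and computing time

Suppose now that $C_k(\varepsilon,\theta)=C(\varepsilon)$ for all $k$ and $\theta$. Call $C$ *regular* if, for some constant $H$,

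$$\int_0^\varepsilon\sqrt{C(u)}\,du\le H\varepsilon\sqrt{C(\varepsilon)}\qquad\text{for all }\varepsilon\le1 .$$

This holds for $\varepsilon^{-\gamma}$ with $\gamma<2$. By Karamata's theorem it also holds if $C$ is slowly varying, meaning that $C(a\varepsilon)/C(\varepsilon)\to1$ as $\varepsilon\to0$ for every $a>0$.

**Theorem 2.** *Suppose that parts (i) and (ii) of Assumption 1 hold with a common cost $C$, and let $18\le L\le n$.*

i. *If $C$ is regular, there is a positive unbiased likelihood estimator $\hat p$ with relative variance at most $e^{1/L}-1$ and $E(\log\hat p-l)^2\le1$, whose expected cost is at most*
$$\left(1+\frac{288H^2}{L}\right)nC\!\left(\frac1{L\sqrt n}\right).$$

ii. *Any estimator of $l(\theta)$ with mean squared error at most one, for all terms and solver outputs, has worst-case expected cost at least*
$$\left(1-\frac{18}{L}\right)nC\!\left(\frac{L^2}{\sqrt n}\right).$$

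iii. *Let $p$ be uniform on $[-1,1]$ and $l_k(\theta)=\theta x_k$, with $x_1,\dots,x_n$ unknown. Any algorithm whose output is always within total variation distance $\delta$ of $\pi$ has worst-case expected cost at least $(1-2\delta-18/L)\,nC(L^2/\sqrt n)$.*

For slowly varying $C$, let $n\to\infty$ and then $L\to\infty$. The optimal cost of a log-likelihood estimate is then $(1+o(1))\,nC(n^{-1/2})$. Part (iii) shows that a single accurate draw is this expensive even in a one-parameter exponential family.

## 3. PPS sampling of observations and tolerances

### 3.1. The likelihood estimator

Fix $\theta$ and drop it from the notation. Choose $v>0$ and base tolerances $\varepsilon_k$ for which

$$I=\sum_k\int_0^{\varepsilon_k}\sqrt{C_k(u)}\,du<\infty .$$

For $j\ge0$ let $\varepsilon_{kj}=2^{-j}\varepsilon_k$, $C_{kj}=C_k(\varepsilon_{kj})$ and $z_{kj}=l_k(\theta;\varepsilon_{kj})-3\varepsilon_{kj}$. Outputs at levels $j-1$ and $j$ differ by at most $3\varepsilon_{kj}$. Hence the increments $d_{kj}=z_{kj}-z_{k,j-1}$ satisfy

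$$0\le d_{kj}\le6\varepsilon_{kj},\qquad l_k=z_{k0}+\sum_{j\ge1}d_{kj}.$$

The sampling units are the pairs $(k,j)$ with $j\ge1$. Set

$$A=\sum_{k,j}\varepsilon_{kj}\sqrt{C_{kj}},\qquad \lambda_{kj}=\frac{36A}{v}\,\frac{\varepsilon_{kj}}{\sqrt{C_{kj}}}.$$

Draw independent $N_{kj}\sim\text{Poisson}(\lambda_{kj})$ and return

$$\hat p=\exp\Big(\sum_kz_{k0}\Big)\prod_{k,j}\left(1+\frac{d_{kj}}{\lambda_{kj}}\right)^{N_{kj}}.\tag{3.1}$$

This is PPS sampling with replacement and a Poisson sample size. The size of a unit is its error bound divided by the square root of its cost.

**Proposition 1.** *Under parts (i) and (ii) of Assumption 1, the estimator (3.1) is positive, uses finitely many calls almost surely, and satisfies*

$$E\hat p=e^l,\qquad E\hat p^2\le e^{2l+v},\qquad E(\log\hat p-l)^2\le v+v^2/4 .$$

*Its expected cost is at most $\sum_kC_k(\varepsilon_k)+288I^2/v$.*

### 3.2. The proposal

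The sampler of Theorem 1(iv) uses (3.1) with $v=1$ and base tolerances that nearly attain (2.1). It proposes $\theta$ from

$$q^*(d\theta)\propto\frac{q(d\theta)}{\sqrt{\Lambda(\theta)}+J}.\tag{3.2}$$

Expensive parameter values are therefore proposed less often and held for longer.

## 4. Applications

### 4.1. Surrogate models

Suppose that a surrogate of cost $c_0\le1$ approximates $l_k$ within $\rho_k$, and that exact evaluation costs one. Then

$$\Lambda=\min_{V\subseteq\{1,\dots,n\}}\Big\{|V|+(n-|V|)c_0+\Big(\sum_{k\notin V}\rho_k\Big)^2\Big\}.$$

The optimal design evaluates a set $V$ exactly and samples the rest with probabilities proportional to $\rho_k$. If the surrogate has a uniform relative error bound, these are the PPS probabilities of Quiroz et al. (2015). In this setting Theorem 1 shows that adaptive designs cannot improve on them by more than a constant.

### 4.2. Solvers of finite order

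Let $C(\varepsilon)=\varepsilon^{-\gamma}$. A Runge–Kutta method of order $\alpha$ has $\gamma=1/\alpha$. Replacing every $\varepsilon_k$ in (2.1) by their median increases the objective by a factor of at most four, so equal tolerances suffice. Elementary minimization, at $\varepsilon=n^{-1/2}$, $\varepsilon=1$ and $\varepsilon\to\infty$ respectively, gives for balanced $h$ and $B\ge1$

$$e(B,h)\asymp\begin{cases}\min\{1,\ (n^{1+\gamma/2}/B)^{1/2}\},&0<\gamma<2,\\ \min\{1,\ nB^{-1/2}(1+\log B)\},&\gamma=2,\\ \min\{1,\ nB^{-1/\gamma}\},&\gamma>2.\end{cases}$$

The constants depend only on $\gamma$.

Theorem 1 also applies to the two-tolerance scheme. Allow one crude tolerance $\eta\ge1/n$, fixed in advance, and a reference solver of cost $n^\gamma$ that we regard as exact. Then

$$\Lambda\asymp\min\{n^{1+\gamma},\ n\eta^{-\gamma}+n^{2+\gamma}\eta^2\}.$$

For every $\eta$ this is at least of order $n^{1+\gamma(1+\gamma)/(2+\gamma)}$, whatever design and estimator are used. For Euler's method, a full-data evaluation costs $n^2$, an effective draw with two tolerances costs at best $n^{5/3}$, and the optimum is $n^{3/2}$.

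### 4.3. Gaussian quadrature and Newton's method

For analytic integrands, a $d$-dimensional product rule has $C(\varepsilon)\sim c\log^d(1/\varepsilon)$. By Theorem 2, the best saving per likelihood estimate, relative to tolerance $1/n$ on the full data, tends to exactly $2^d$.

Newton's method may be modeled by $C(\varepsilon)=\log_2\log_2(4+1/\varepsilon)$. Taking $L=\log n$ in Theorem 2 gives the optimal cost $n(\log_2\log_2n-1+o(1))$. Subsampling saves one iteration per observation.

### 4.4. Accuracy that varies with the parameter

In Section 4.1, let $n$ be even, $c_0\le1/n$ and $\rho_k=\rho(\theta)$. Suppose that the surrogate values are equal and that the residuals are $\pm\rho(\theta)$ in equal numbers. The unit-variance rule of Quiroz et al. (2015) then requires $n^2\rho(\theta)^2$ draws.

Let $n\rho=\sqrt n$ on a set of $q$-measure $n^{-1/2}$, and $n\rho=1$ elsewhere. With proposal $q$, that rule costs order $\sqrt n$ per iteration, whereas $J^2\le8$. The proposal (3.2) can therefore give a polynomial gain.

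## 5. Conclusions and future research

Formula (2.1) determines the cost of posterior computation under Assumption 1. It confirms the PPS design for a single surrogate with a relative error bound. It also shows that two tolerances are polynomially suboptimal for solvers of finite order above $1/2$.

The results are worst-case statements, and the absolute constants are not optimized. The lower bound in Theorem 1 uses terms that vary irregularly with $\theta$. Smoothness can allow work to be shared between draws, although Theorem 2(iii) bounds the cost of the first draw in a smooth family. Methods that open the solver, such as randomized quadrature, lie outside our model and can be cheaper. It would be useful to extend (2.1) to prescribed smoothness classes and to error bounds that must be estimated.

## Supplementary material: proofs

**Proof of Proposition 1.** Integrating $\sqrt{C_k}$ over $[\varepsilon_{kj}/2,\varepsilon_{kj}]$ shows that $A\le2I$. Since $C_{kj}\ge C_{k0}>0$, the sum $\sum\lambda_{kj}$ is finite. Also $\sum d_{kj}^2/\lambda_{kj}\le v$.

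For $N\sim\text{Poisson}(\lambda)$, the variable $(1+d/\lambda)^N$ has mean $e^d$ and second moment $e^{2d+d^2/\lambda}$. Its logarithm has mean in $[d-d^2/(2\lambda),d]$ and variance at most $d^2/\lambda$. Independence and monotone convergence give the three moment statements.

A sampled unit needs two calls, of total cost at most $2C_{kj}$. The expected cost beyond the base calls is thus at most $2\sum\lambda_{kj}C_{kj}=72A^2/v\le288I^2/v$. □

Three lemmas prepare the proof of Theorem 1. The first is used for the sampler and the other two for the lower bound.

**Lemma 1.** *Consider an independence sampler with proposal $Q$ and target $wQ$, where $w>0$, $E_Qw=1$ and $M=E_Qw^2<\infty$. Every $h$ with $|h|\le1$ has asymptotic variance at most $64M/3$.*

*Proof.* Let $h_0=h-E_Q(wh)$. By Kipnis and Varadhan (1986), the asymptotic variance of a stationary ergodic reversible chain is at most $2\sup_f\langle h_0,f\rangle^2/\mathcal E(f)$. The inner product is taken under the target, and $\mathcal E$ is the Dirichlet form. Here

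$$\mathcal E(f)=\tfrac12\iint\min\{w(x),w(y)\}\,(f(x)-f(y))^2\,Q(dx)Q(dy).$$

Put $\tilde w=\min(w,M)$, and let $\tilde f$ be the $\tilde w$-weighted mean of $f$. The minimum above is at least $\tilde w(x)\tilde w(y)/M$. Since $(w-M)_+\le w^2/(4M)$, we have $E_Q\tilde w\ge3/4$. Hence

$$\mathcal E(f)\ge\frac3{4M}E_Q[\tilde w(f-\tilde f)^2].$$

Moreover $|h_0|\le2$ and $E_Q(w^2/\tilde w)\le E_Q(w+w^2/M)=2$. Cauchy–Schwarz gives $\langle h_0,f\rangle^2=\langle h_0,f-\tilde f\rangle^2\le8E_Q[\tilde w(f-\tilde f)^2]$, and the claim follows. □

The next lemma gives a dual form of (2.1). Fix $\theta$. For $i=(k,j)$ with $j\in\mathbb Z$, put $c_i=4^j$, and let $b_i\in[0,\infty]$ be the length of the interval

$$T_i=\{u>0:\ 4^j\le C_k(u)<4^{j+1}\}.$$

A *pattern* is a finitely supported vector $a$ with $0\le a_i\le b_i$ and $\sum a_i^2\le1$. If $4^j>C_k(\varepsilon)$, then $T_{kj}\subset(0,\varepsilon)$. Every pattern therefore satisfies

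$$\sum_{j:\,4^j>C_k(\varepsilon)}a_{kj}\le\varepsilon\qquad\text{for all }k,\varepsilon.\tag{S.1}$$

Let $D$ be the supremum of $\sum a_i\sqrt{c_i}$ over patterns.

**Lemma 2.** $\Lambda\le4D^2$.

*Proof.* We have $D>0$ and may assume $D<\infty$. Set $a_i=\min(b_i,\sqrt{c_i}/D)$. Suppose a finite restriction of $a$ had Euclidean norm $\nu>1$. Dividing it by $\nu$ would give a pattern of value at least $D\nu>D$, because $\sqrt{c_i}\ge Da_i$. So every finite restriction is a pattern, and $\sum a_i\sqrt{c_i}\le D$.

Call $i$ large if $b_i>\sqrt{c_i}/D$, and small otherwise. The last inequality says that $x+y\le1$, where

$$x=D^{-2}\sum_{i\text{ large}}c_i,\qquad y=D^{-1}\sum_{i\text{ small}}b_i\sqrt{c_i}.$$

If observation $k$ has a large index, it has a greatest one, $(k,j)$, because $x$ is finite. Let $\varepsilon_k\in T_{kj}$ decrease to the left endpoint. Then $C_k(\varepsilon_k)<4c_{kj}$, and the integral in (2.1) has limit at most $2\sum_{j'>j}b_{kj'}\sqrt{c_{kj'}}$. This sum involves only small indices.

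If $k$ has no large index, then $\int_0^\infty\sqrt{C_k}\le2\sum_jb_{kj}\sqrt{c_{kj}}<\infty$. Let $\varepsilon_k\to\infty$, so that $C_k(\varepsilon_k)\to0$.

Together these choices give $\Lambda\le4D^2x+4D^2y^2\le4D^2$. □

Hiding random signs from an algorithm is the method of Bakhvalov (1959). Two requirements arise here. The sum of the signs must stay bounded, so that Assumption 1(iii) holds. The information gained must also be proportional to the cost paid, even for very cheap probes, since an algorithm may probe many parameter values. Ben-David and Blais (2020) obtain such proportionality for Boolean queries by a minimax argument. We use an explicit construction.

**Lemma 3.** *Let $\beta=1/64$ and $t=1/40$. Consider finitely many $a_i>0$ and $u_i\in(0,1]$ with $\sum a_i^2\le1$ and $s=\sum a_iu_i\in(0,1]$. There are a subset $F$ of the indices and equivalent laws $P_0,P_1$ for signs $(\sigma_i)_{i\in F}$ such that $S=\sum_Fa_i\sigma_i$ has the following properties.*

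i. *$|S|\le16$ almost surely, and $S$ is symmetric under $P_0$.*

ii. $E_1e^{\beta S}\ge(1+t\beta s/9)\,E_0e^{\beta S}$.

iii. *If a decision tree reveals signs one at a time and stops with revealed set $U$, then*
$$E_0\log\frac{P_0(\sigma_U)}{P_1(\sigma_U)}\le100\,t^2\,E_0\sum_{i\in U}u_i^2 .$$

*Proof.* Put $\mu_i=u_i/s$, so that $\sum a_i\mu_i=1$. Indices with $\mu_i<a_i/2$ contribute at most $1/2$ to this sum. Hence one of the sets $\{i:\mu_i>1/2\}$ and $\{i:a_i/2\le\mu_i\le1/2\}$ contributes at least $1/4$. Take it as $F$. We use the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$.

*Case 1: $F=\{i:\mu_i>1/2\}$.* Here $\sum_Fa_i\le2$. Take independent signs, with mean zero under $P_0$ and mean $tu_i$ under $P_1$. Then (i) holds, and

$$\frac{E_1e^{\beta S}}{E_0e^{\beta S}}=\prod_F(1+tu_i\tanh\beta a_i)\ge1+\frac{t\beta}2\sum_Fa_iu_i\ge1+\frac{t\beta s}8 .$$

The logarithm in (iii) is at most $\sum_U(-tu_i\sigma_i+t^2u_i^2)$. Its linear part is a stopped martingale with mean zero, which proves (iii).

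*Case 2: $F=\{i:a_i/2\le\mu_i\le1/2\}$.* Under an auxiliary law $\bar P$, let $\omega$ be a uniform sign. Given $\omega$, let the $\sigma_i$ be independent with means $\omega\mu_i$. Write $E_+$ for expectation under $\bar P$ given $\omega=1$. Then $E_+S\ge1/4$, and every sum of $a_i\sigma_i$ over a fixed subset has second moment at most two.

Let $\psi(x)=(1-|x|/16)_+$ and $Z=\bar E\psi(S)\le1$. Define

$$dP_0=Z^{-1}\psi(S)\,d\bar P,\qquad dP_1=(1+ts\omega)\,dP_0 .$$

The law $P_0$ is invariant under $(\omega,\sigma)\mapsto(-\omega,-\sigma)$. So $P_1$ is a probability and (i) holds.

For (ii), the odd function $\phi(x)=\psi(x)\sinh(\beta x)/\beta$ satisfies $x-x^2/16\le\phi(x)\le x$ for $x\ge0$. By symmetry,

$$E_1e^{\beta S}-E_0e^{\beta S}=\frac{ts\beta}{Z}E_+\phi(S)\ge ts\beta\left(\frac14-\frac2{16}\right).$$

Since $E_0e^{\beta S}\le\cosh(1/4)<9/8$, part (ii) follows.

For (iii), let $m=E_0[\omega\mid\sigma_U]$ at the final node of the tree. The ratio $P_1(\sigma_U)/P_0(\sigma_U)$ equals $1+tsm$, and $E_0m=0$. The left side of (iii) is therefore at most $t^2s^2E_0m^2$. It suffices to prove

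$$E_0m^2\le100\,E_0V,\qquad V=\sum_U\mu_i^2.\tag{S.2}$$

At any node, with revealed set $U$, define

$$X=\sum_Ua_i\sigma_i,\qquad Y=\sum_U\sigma_i\operatorname{artanh}\mu_i,\qquad g(x)=E_+\psi\Big(x+\sum_{F\setminus U}a_i\sigma_i\Big).$$

The function $g$ is $1/16$-Lipschitz. For $|x|\le1$ it is at least $1-(1+\sqrt2)/16>4/5$. Bayes' rule gives

$$m=\tanh\left(Y+\frac12\log\frac{g(X)}{g(-X)}\right)\qquad\text{when }|X|\le1,$$

and in that case $|m|\le|X|+|Y|$.

Prune the tree by stopping as soon as $|X|>1$ or $V>1$. Mark terminal values in the pruned tree with a star. Then $V_*\le5/4$, and

$$m^2\le2X_*^2+2Y_*^2+V_*.\tag{S.3}$$

Indeed, the right side exceeds one if the stopping condition is ever met, and otherwise the previous bound applies.

Both $X_*$ and $Y_*$ have the form $\sum w_i\sigma_i$ over the revealed indices, with $0\le w_i\le2\mu_i$. Under $\bar P$, the stopped martingale $\sum w_i(\sigma_i-\omega\mu_i)$ has second moment at most $4\bar EV_*$. The drift $\omega\sum w_i\mu_i$ has square at most $4V_*^2\le5V_*$. Thus $\bar EX_*^2$ and $\bar EY_*^2$ are each at most $18\bar EV_*$. As $P_0\le\bar P/Z$, inequality (S.3) gives $E_0m^2\le73\bar EV_*/Z$.

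Finally, every internal node of the pruned tree has $|X|\le1$. Its $P_0$-probability is therefore at least $4/(5Z)$ times its $\bar P$-probability. Summing the increments of $V$ over these nodes gives $\bar EV_*/Z\le\frac54E_0V_*\le\frac54E_0V$. This proves (S.2). □

**Proof of Theorem 1.**

*Part (i).* Let $D_B(\theta)$ be the quantity $D$ for the costs $\min(C_k,B)$, and use patterns for these costs. They are supported on indices with $c_i\le B$, so $D_B$ is finite. Put $\rho=\min(1,D_B/\sqrt B)$ and $\bar h=h-q(h)$. We show that, for an absolute constant $K>0$,

$$e(B,h)\ge K\int|\bar h|\,\rho\,dq.\tag{S.4}$$

Lemma 2 gives $\rho\ge r_B/2$, so (i) follows with $K_1=K/2$. We may assume that the integral is positive. Replacing $h$ by $-h$ if necessary, we may also assume that at least half of it comes from $\{\bar h>0\}$.

*Step 1: cells.* The lengths $b_i(\theta)$ are measurable, and $D_B$ is a supremum over the countably many rational patterns. Enumerate these. At each $\theta$, choose the first that is valid there and has value at least $D_B(\theta)/2$. Put $u_i=\sqrt{c_i/B}$, and scale the pattern down if $\sum a_iu_i$ exceeds one. Then $s(\theta)=\sum a_iu_i$ lies in $[\rho(\theta)/2,1]$.

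There is a set $G\subseteq\{\bar h>0\}$ on which only finitely many patterns occur and

$$\int_G\bar h\,s\,dq\ge\frac15\int|\bar h|\,\rho\,dq .$$

Since $q$ is non-atomic, for any $\eta>0$ we can split $G$ into finitely many cells of measure at most $\eta$, each with a single pattern.

*Step 2: random problems.* Under hypothesis $H_0$ or $H_1$, draw signs independently across cells from the law $P_0$ or $P_1$ of Lemma 3. For $\theta$ in a cell, set

$$l_k(\theta)=\frac1n\log\frac{dq}{dp}(\theta)-\frac1n\log E_0e^{\beta S}+\beta\sum_{j:(k,j)\in F}a_{kj}\sigma_{kj}.$$

Outside $G$, keep only the first term. Then $\pi\propto e^fq$, where $f=\beta S-\log E_0e^{\beta S}$ on cells and $f=0$ elsewhere. The oscillation of $f$ is at most $1/2+\log\cosh(1/4)<\log2$, so Assumption 1(iii) holds.

On the call $(k,\theta,\varepsilon)$, the solver omits the summands with $4^j>\min\{C_k(\varepsilon,\theta),B\}$. By (S.1), its error is at most $\varepsilon$. We reveal to the algorithm all signs that the solver used, in a fixed order. Their values $c_i$ sum to at most $\frac43C_k(\varepsilon,\theta)$.

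*Step 3: information.* Given the algorithm's random seed, the likelihood ratio of the revealed signs is a product over cells. Given also the signs in the other cells, the algorithm is a decision tree for any one cell. Summing Lemma 3(iii) over cells bounds the Kullback–Leibler divergence between the two transcripts by

$$100\,t^2\,E_0\sum_{\text{revealed}}\frac{c_i}B\le100\,t^2\cdot\frac43<\frac18 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

*Step 4: separation.* Put $\Delta=(t\beta/9)\int_G\bar h\,s\,dq$. We have

$$\pi(h)-q(h)=\frac{\int\bar h\,(e^f-1)\,dq}{\int e^f\,dq},$$

and the denominator lies in $[1/2,2]$. The numerator has mean zero under $H_0$, and mean at least $\Delta$ under $H_1$ by Lemma 3(ii). Its variance is at most $4\eta$ under either hypothesis. For small $\eta$, therefore, $\pi(h)-q(h)$ is at most $\Delta/8$ under $H_0$ and at least $3\Delta/8$ under $H_1$, each with probability at least $15/16$.

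Test the hypotheses by comparing the algorithm's estimate with $q(h)+\Delta/4$. By Step 3, this test errs with probability at least $3/8$ under one of them. Under that hypothesis, the estimate misses $\pi(h)$ by at least $\Delta/8$ with probability above $1/4$. Some problem thus has root mean squared error at least $\Delta/16$. This proves (S.4).

*Part (ii).* Write $r=r_B$ and $R=\int r\,dq$. The infimum defining $\Lambda_B$ is positive, and it is unchanged if the tolerances are restricted to be rational. We can therefore choose tolerances measurably with objective at most $2\Lambda_B$. On $G=\{\Lambda_B<B/2\}$, all their base costs are below $B$. Also $q(G^c)\le\sqrt2R$.

On $G$, use (3.1) with $v=1$. Compute $I$, $A$ and $\lambda_{kj}$ from $\min(C_k,B)$, and omit the units with $C_{kj}>B$. The omitted increments sum to at most $6A/\sqrt B\le12I/\sqrt B\le17r$. By the proof of Proposition 1, the expected cost is at most $576Br^2$. The normalized weight

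$$\hat w=\frac{\hat p}{\int e^l\,dp}\,\frac{dp}{dq}$$

has mean within $34r$ of $d\pi/dq$, and second moment at most $4e$.

Let $\kappa=576R(r+R)$. Draw a Poisson process on $G$ with the finite intensity $q(d\theta)/\kappa(\theta)$, and compute an independent weight at each point. The expected cost is at most $B\int r/R\,dq=B$.

For $|h|\le1$, let $W(h)$ be the sum of $\kappa h\hat w$ over the points. As an estimate of $\pi(h)$, it has bias at most $(34+2\sqrt2)R$. Its variance is at most $4e\int\kappa\,dq=4608eR^2$.

Return $W(h)/W(1)$, or zero if there are no points. The unknown normalizing constant cancels. The output has modulus at most one, so its error is at most $|W(h)-\pi(h)|+|W(1)-1|$. This proves (ii).

*Part (iii).* Every pattern for the costs $C_k$ is a pattern for $\min(C_k,B)$ once $B$ is large. Thus $\liminf_BD_B\ge D\ge\sqrt\Lambda/2$. Multiply (S.4) by $\sqrt B$ and apply Fatou's lemma.

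*Part (iv).* Choose tolerances measurably with objective at most $2\Lambda$, and use (3.1) with $v=1$. This estimator is positive and unbiased. The pseudo-marginal chain with proposal (3.2) therefore has invariant $\theta$-marginal $\pi$.

Put $z=\int(\sqrt\Lambda+J)^{-1}dq$. The expected cost per iteration is at most $576\int\Lambda\,dq^*\le576J/z$. On the space of $\theta$ and the subsample, the chain is an independence sampler with weight $w=z(\sqrt\Lambda+J)\hat w$. Its second moment is

$$M=z\int(\sqrt\Lambda+J)\,E[\hat w^2\mid\theta]\,dq\le8ezJ .$$

By Lemma 1, the product of cost and asymptotic variance is at most an absolute constant times $J^2$. □

**Proof of Theorem 2.** For (i), apply Proposition 1 with $\varepsilon_k=1/(L\sqrt n)$ and $v=1/L$. Regularity gives $I^2\le H^2nC(\varepsilon_k)/L^2$.

For (ii) and (iii), put $\varepsilon=L^2/\sqrt n$, $a=\sqrt L$ and $u=\lceil n/L\rceil$. Let $z_1,\dots,z_n$ be independent and uniform on $[-\varepsilon/4,\varepsilon/4]$, with average $\bar z$. Under $P_\pm$, set

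$$x_k=z_k-\bar z\pm a/n .$$

Then $|x_k|\le\varepsilon$ and $\sum x_k=\pm a$. Take $l_k(\theta)=x_k$ for (ii) and $l_k(\theta)=\theta x_k$ for (iii). The solver returns zero at tolerances of at least $\varepsilon$. At smaller tolerances it returns the exact value and reveals $x_k$, at a cost of at least $C(\varepsilon)$.

The $x_k$ are exchangeable, so we may assume that they are revealed in their natural order. Let $T$ be the sum of the last $u$ of the $z_k$. Under both laws, the first $n-u$ values $x_k$ are the same function of $(z_1,\dots,z_{n-u},T\mp a)$.

The variable $T$ is symmetric and log-concave, with standard deviation $\varepsilon\sqrt{u/48}$. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The total variation distance between the two laws of $(x_1,\dots,x_{n-u})$ is therefore at most

$$\Pr(|T|\le a)\le\frac{2\sqrt{48}\,a}{\varepsilon\sqrt u}\le\frac{14}L .$$

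Let $\Gamma=P_+(\text{output}>0)-P_-(\text{output}>0)$. In (ii), Chebyshev's inequality gives $\Gamma\ge1-2/L$. In (iii), the posterior probability of $\theta>0$ is $1/(1+e^{\mp a})$, so $\Gamma\ge\tanh(a/2)-2\delta\ge1-2/L-2\delta$.

Let $O$ be the event that more than $n-u$ values are revealed. The event $O^c\cap\{\text{output}>0\}$ is determined by the seed and the first $n-u$ values. Hence $\Gamma\le P_+(O)+14/L$. Under $P_+$, the expected cost is at least

$$(\Gamma-14/L)\,(n-u)\,C(\varepsilon).$$

Since $n-u\ge n(1-2/L)$, both lower bounds follow. □
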